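\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks[4]

\begin{document}
\begin{frontmatter}
\title{Sharp nonergodic rates for perturbed inertial primal-dual dynamics with slow damping and time scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the inertial primal-dual dynamic of He, Hu and Fang for linearly constrained convex optimization in Hilbert spaces, with damping $\alpha/t^r$, $r<1$, extrapolation $\delta t^s$ and scaling $\beta(t)$. Using an energy function whose reference point moves with time, we bound the objective residual, the feasibility violation and the Lagrangian gap by a multiple of $(\int^t \xi^{2r+s}\beta(\xi)^2d\xi)^{-1/2}$, and we show that this order is optimal. For $\beta\equiv1$ the rate is $o(t^{-r-(1+s)/2})$. When the integral diverges, the trajectory converges weakly to a saddle point. These results need no Lipschitz condition on the gradient. If the constraint operator has closed range and the gradient is Lipschitz on bounded sets, the rate improves to $o(1/\int^t\xi^r\beta(\xi)d\xi)$, which is optimal even without constraints.
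\end{abstract}
\end{frontmatter}

\section{Introduction}
\subsection{Problem statement}
Let $\mathcal H_1,\mathcal H_2$ be real Hilbert spaces, $f:\mathcal H_1\to\mathbb R$ convex and continuously differentiable, $A:\mathcal H_1\to\mathcal H_2$ bounded and linear with adjoint $A^T$, and $b\in\mathcal H_2$. For the problem
\begin{equation}\label{prob}
\min_x\ f(x),\quad s.t.\ Ax=b,
\end{equation}
He, Hu and Fang \cite{HHF} studied the perturbed dynamic
\begin{equation}\label{dyn}
\begin{cases}
\ddot x+\frac{\alpha}{t^r}\dot x=-\beta(t)\big(\nabla f(x)+A^T(\lambda+\delta t^s\dot\lambda)+\sigma A^T(Ax-b)\big)+\epsilon(t),\\
\ddot\lambda+\frac{\alpha}{t^r}\dot\lambda=\beta(t)\big(A(x+\delta t^s\dot x)-b\big),
\end{cases}
\end{equation}
where $t\ge t_0>0$, $\alpha,\delta>0$, $\sigma\ge0$, $\beta$ is positive and of class $C^1$, and $\epsilon$ is locally integrable. Write
\[
\mathcal L(x,\lambda)=f(x)+\ip{\lambda}{Ax-b},\qquad \mathcal L^\sigma(x,\lambda)=\mathcal L(x,\lambda)+\frac\sigma2\|Ax-b\|^2 .
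\]
Both functions have the same set $\Omega$ of saddle points, described by $\nabla f(x^*)+A^T\lambda^*=0$ and $Ax^*=b$. We assume $\Omega\ne\emptyset$ and work in the regime of constant or slowly vanishing damping of \cite[Theorems 2.1 and 2.5]{HHF}:
\begin{equation}\label{range}
0\le r\le s\le1,\qquad r<1,\qquad \alpha\delta>1\ \text{ if } r=s.
\end{equation}

To describe the question, take $\beta\equiv1$, $\epsilon\equiv 0$ and $s<1$. The decay exponents obtained in \cite{HHF} are $r+s$ for the Lagrangian gap $\mathcal L(x(t),\lambda^*)-\mathcal L(x^*,\lambda^*)$ and, when $\sigma>0$, $(r+s)/2$ for $|f(x(t))-f(x^*)|$ and $\|Ax(t)-b\|$. For $r>0$ there is an arbitrarily small loss in these exponents, and for $r=s=0$ the rates are only ergodic. Without constraints the exponent is known to be $1+r$.

We prove that the exact worst-case exponent is the same for all three quantities and equals
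\[
r+\frac{1+s}{2}.
\]
It rises to $1+r$ when $A$ has closed range and $\nabla f$ is Lipschitz on bounded sets. Both statements are established for general scaling coefficients and in the presence of perturbations.

\subsection{Related works}
\subsubsection{Inertial dynamical systems with damping and scaling coefficients}
For $A=0$, $b=0$ and $\beta\equiv1$, the first equation of \eqref{dyn} is a damped inertial gradient system. Alvarez \cite{Alvarez} proved weak convergence for $r=0$. The rate $o(t^{-1-r})$ for the values is found in Attouch and Cabot \cite{AC} and, with perturbations, in Balti and May \cite{BM}. Time scaling as a means of acceleration was developed in \cite{ACR}. These analyses rely on the decay of the mechanical energy, which the coupling terms of \eqref{dyn} destroy.

\subsubsection{Inertial primal-dual dynamics}
The case $r=s=1$, $\beta\equiv 1$ of \eqref{dyn} is due to Zeng, Lei and Chen \cite{ZLC}. Bo\c t and Nguyen \cite{BN} obtained $\mathcal O(t^{-2})$ rates for the objective and the constraint, and weak convergence for Lipschitz gradients. Hulett and Nguyen \cite{HN} added time scaling. He, Huang, Xiao and Fang \cite{HHXF} removed the Lipschitz assumption in finite dimension and proved $o(t^{-2})$ rates; see \cite{HF,He} for extensions to other problem classes. All these works concern the damping $\alpha/t$, which we do not treat.

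Slower damping is covered by \cite{HHF0,HHF} and by Attouch, Chbani, Fadili and Riahi \cite{ACFR}. Their energy functions have a fixed reference point. For \eqref{dyn} the weight of the Lagrangian gap in such an energy is at most of order $t^{r+s}\beta(t)$. Bo\c t, Hulett and Nguyen \cite{BHN} considered a system for monotone equations that contains the time derivative of the operator. It coincides with the unperturbed dynamic \eqref{dyn} when $f$ is affine, $\sigma=0$ and $s=r$. They obtained the rate $o(1/(t^{2r}\beta(t)))$, assuming a bounded trajectory if $0<r<1$. We know of no earlier nonergodic rate for \eqref{dyn} on general convex problems whose order is better than $1/(t^{r+s}\beta(t))$.

\subsubsection{Last-iterate estimates}
Our rates parallel two facts about the proximal point algorithm with steps $c_k$. Its residual is governed by $(\sum c_k^2)^{-1/2}$ for monotone operators (Br\'ezis and Lions \cite{BL}) and by $(\sum c_k)^{-1}$ for subdifferentials (G\"uler \cite{Guler}). Those proofs use the monotonicity of the residual along the iterates, which is not available here.

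We use instead a reference point that varies with time, an idea that Zamani and Glineur \cite{ZG} applied to the subgradient method. Our reference point is an average of \emph{future} values of the trajectory, with weights that turn the bilinear coupling into an exact derivative. Our lower bounds use direct sums of slow rotations, as Davis and Yin \cite{DY} did for splitting methods.

\subsection{Organisation}
Section 2 contains the convergence rates and the examples showing their optimality. Section 3 gives concluding remarks. The Appendix collects the differentiation of the energy functions and two lemmas on the coefficients.

\section{Main results}
Throughout, \eqref{range} holds, $(x^*,\lambda^*)\in\Omega$, and $(x(t),\lambda(t))$ is a global solution of \eqref{dyn}: it is of class $C^1$, its derivative is locally absolutely continuous, and \eqref{dyn} holds almost everywhere. Set
\begin{gather*}
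\varphi(t)=t^{r+s}\beta(t),\qquad \vartheta(t)=\delta t^s\frac{\dot\varphi(t)}{\varphi(t)},\\
N_1(t)=\int_{t_0}^t\xi^r\beta(\xi)\,d\xi,\qquad N_2(t)=\Big(\int_{t_0}^t\xi^{2r+s}\beta(\xi)^2d\xi\Big)^{1/2}.
\end{gather*}
We use the following conditions on the scaling coefficient:
\begin{itemize}
\item[(B1)] $\vartheta(t)\le1$ for all large $t$;
\item[(B1$^+$)] $\limsup_{t\to+\infty}\vartheta(t)<1$;
\item[(B2)] $\liminf_{t\to+\infty}\vartheta(t)\ge0$.
\end{itemize}
Condition (B1) reads $t^s\dot\beta\le(\frac1\delta-(r+s)t^{s-1})\beta$ and is the growth condition of \cite[Theorem 2.1, Corollary 2.1]{HHF}. Condition (B2) holds for every nondecreasing $\beta$. If $s<1$, every power of $t$ satisfies all three. For the perturbation we use
\begin{itemize}
\item[(P$_0$)] $\int_{t_0}^{+\infty}t^{(r+s)/2}\|\epsilon(t)\|dt<+\infty$, which is the condition of \cite{HHF};
\item[(P$_p$)] $\int_{t_0}^{+\infty}\Big(t^r\|\epsilon(t)\|+\dfrac{N_p(t)^2}{t^s\beta(t)^2}\|\epsilon(t)\|^2\Big)dt<+\infty$, where $p\in\{1,2\}$.
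\end{itemize}
All rates are stated for the restricted primal-dual gap
\[
\Gap_R(t)=\sup\big\{\mathcal L^\sigma(x(t),\mu)-\mathcal L^\sigma(y,\lambda(t)):\ \|(y,\mu)-(x^*,\lambda^*)\|\le R\big\},\qquad R\ge1.
\]
Taking $y=x^*$ and maximizing over $\mu$ gives
\begin{equation}\label{controls}
\begin{gathered}
\mathcal L^\sigma(x(t),\lambda^*)-\mathcal L^\sigma(x^*,\lambda^*)+\|Ax(t)-b\|\le\Gap_R(t),\\
|f(x(t))-f(x^*)|\le(1+\|\lambda^*\|)\Gap_R(t).
\end{gathered}
\end{equation}
Hence a rate for $\Gap_R$ holds also for the objective residual, the feasibility violation and the Lagrangian gap.

We first put \eqref{dyn} in a normal form. As in \cite{AC}, let
\[
\Gamma(t)=\int_t^{+\infty}\exp\Big(-\int_t^\xi\frac{\alpha}{y^r}dy\Big)d\xi,\qquad\text{so that}\quad \dot\Gamma=\frac{\alpha}{t^r}\Gamma-1.
\]
For a large $t_1>t_0$ introduce the time $\tau=\int_{t_1}^t d\xi/(\delta\xi^s)\in[0,+\infty)$. A prime denotes $d/d\tau=\delta t^s\,d/dt$. In the proofs all functions, including $N_p$ and $\Gap_R$, are regarded as functions of $\tau$, and integrals and $L^p$ spaces refer to $d\tau$. Put
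\begin{gather*}
z=(z_1,z_2)=(x-x^*,\lambda-\lambda^*),\qquad Jz=(A^Tz_2,-Az_1),\\
F(z)=\mathcal L^\sigma(x^*+z_1,\lambda^*)-\mathcal L^\sigma(x^*,\lambda^*),\\
w=\frac{\Gamma}{\delta t^s},\qquad B=\delta t^s\Gamma\beta,\qquad \theta=\frac{B'}B,\qquad e=(e_1,0)=\delta t^s\Gamma\,(\epsilon,0).
\end{gather*}
The operator $J$ is skew-adjoint, $F$ is convex, and $F\ge0=F(0)$. Since $wz'=\Gamma\dot z$, multiplying \eqref{dyn} by $\delta t^s\Gamma$ yields
\begin{equation}\label{normal}
(wz')'+z'+B\big(\nabla F(z)+J(z+z')\big)=e .
\end{equation}
Moreover $\Gap_R=\sup_{\|u\|\le R}G(z,u)$, where
\[
G(z,u)=F(z)-F(u)+\ip{Ju}{z}=-G(u,z)
\]
is convex in $z$ and concave in $u$.

By Lemma \ref{lemA1}, $w$ has a limit $w_\infty<1$. Let $\kappa=(1-w_\infty)/4$ and $\eta=\kappa/2$. Under (B1), the same lemma allows us to fix $t_1$ so that, for $\tau\ge0$,
\begin{equation}\label{coef}
0<w\le1-\tfrac72\kappa,\qquad -\eta^2\le w'\le0,\qquad |w''|\le\eta^2,\qquad\theta\le1.
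\end{equation}
We also arrange that $\theta\ge-\eta^2$ when (B2) is assumed, and that $\sup\theta<1$ when (B1$^+$) is assumed. From $B\asymp\varphi$ and $(B^p)'\le pB^p$ we get
\begin{equation}\label{Np}
N_p(\tau)^p\asymp B(0)^p+\int_0^\tau B^p,\qquad B\le CN_p\qquad(p=1,2).
\end{equation}
Here $\asymp$ means that the ratio stays between two positive constants. Constants $C$ may depend on the data, the solution and $R$, but not on the times $T,T_0,T_1$ or the reference points used below.

For a fixed $u$ define
\begin{align*}
K_u&=\tfrac12\|z-u\|^2+w\ip{z-u}{z'}+\tfrac w2\|z'\|^2\\
&=\tfrac12\|z-u+wz'\|^2+\tfrac{w(1-w)}2\|z'\|^2
\end{align*}
and $G_u(\tau)=G(z(\tau),u)$. We show in \ref{appE} that
\begin{equation}\label{basic}
K_u'+2\kappa\|z'\|^2+B(G_u'+G_u)\le\ip{e}{z+z'-u}.
\end{equation}

\subsection{Case of a general scaling coefficient}
We begin with what a fixed reference point gives. The energy is of the type used in \cite{HHF,ACFR}.

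\begin{theorem}\label{th1}
Assume (B1) and one of (P$_0$), (P$_1$), (P$_2$). Then $(x(t),\lambda(t))$ is bounded, and the following hold.
\begin{itemize}
\item[(i)] For every $R\geq1$, $\Gap_R(t)=\mathcal O(1/\varphi(t))$ and $\|\dot x(t)\|+\|\dot\lambda(t)\|=\mathcal O(t^{-(r+s)/2})$.
\item[(ii)] Under (B1$^+$) and (B2), both estimates hold with $o$ in place of $\mathcal O$.
\item[(iii)] If $\Gap_R(t)\to0$ for every $R$, in particular if $\varphi(t)\to+\infty$, then $(x(t),\lambda(t))$ converges weakly to a point of $\Omega$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\mathcal E=K_0+BF(z)$. Then $\|z\|+\sqrt w\|z'\|\le C\sqrt{\mathcal E}$, and \eqref{basic} with $u=0$ gives
\begin{equation}\label{E0}
\mathcal E'+2\kappa\|z'\|^2+(1-\theta)BF(z)\le\|e\|(\|z\|+\|z'\|).
\end{equation}
Since $\Gamma\asymp t^r$, (P$_0$) means $e/\sqrt w\in L^1$. For $p=1,2$, (P$_p$) means $e\in L^1$ and $N_pe/B\in L^2$, and then $e\in L^2$ by \eqref{Np}. In each case the right side of \eqref{E0} is at most $\kappa\|z'\|^2+\ell(1+\mathcal E)$ for some nonnegative $\ell\in L^1$. By Gronwall's lemma $\mathcal E$ is bounded. Hence $\mathcal E$ has a limit, $z$ and $w\|z'\|^2$ are bounded, and
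\begin{equation}\label{integr}
\|z'\|^2,\qquad(1-\theta)BF(z),\qquad\|e\|(1+\|z'\|)\qquad\text{belong to }L^1.
\end{equation}
As $\Gap_R$ increases with $R$, we take $R\ge1+\sup\|z\|$ from now on, and we set
\[
\Delta=B\Gap_R+w\|z'\|^2 .
\]
Since $w\|z'\|^2\asymp t^{r+s}\|\dot z\|^2$, (i) says that $\Delta$ is bounded and (ii) says that $\Delta\to0$.

(i) The function $\chi=\exp(\tau)/B$ satisfies $\chi'=(1-\theta)\chi\ge0$. Let $\|u\|\le R$. Multiply \eqref{basic} by $\chi$ and integrate by parts on $[0,T]$ to get
\begin{equation}\label{fixed}
\begin{aligned}
B(T)G_u(T)\le{}&\frac{\chi(0)}{\chi(T)}\big(B(0)G_u(0)+K_u(0)-K_u(T)\big)\\
&+\int_0^T\frac{\chi'}{\chi(T)}\big(K_u-K_u(T)\big)+C\int_0^T\frac{\chi}{\chi(T)}\|e\|(1+\|z'\|).
\end{aligned}
\end{equation}
Uniformly in $u$, $K_u$ is bounded and $G_u(0)$ is bounded above. So $B\Gap_R$ is bounded.

(ii) Now $\chi'\le2\chi$, and $\chi(\tau)/\chi(T)\le\exp(-c(T-\tau))$ for some $c>0$. Also
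\[
K_u(\tau)-K_u(T)\le C\Big(\int_\tau^T\|z'\|+\|z'(\tau)\|+w(T)\|z'(T)\|\Big).
\]
Inserting this in \eqref{fixed} and using Fubini's theorem, we obtain
\begin{align*}
(B\Gap_R)(T)\le{}& Cw(T)\|z'(T)\|+C\exp(-cT)\\
&+C\int_0^T\exp(-c(T-\tau))\big(\|z'\|+\|e\|(1+\|z'\|)\big)d\tau.
\end{align*}
The integral tends to $0$ by \eqref{integr}. Thus
\begin{equation}\label{almost}
B\Gap_R\le Cw\|z'\|+o(1).
\end{equation}
Let $T_0$ minimize $\|z'\|$ on $[T-1,T]$. As $T\to+\infty$ we have $z'(T_0)\to0$, and so $(B\Gap_R)(T_0)\to0$. Take $u=z(T_0)$. By antisymmetry, $G_u(T_0)=0$ and $G_u(\tau)\ge-\Gap_R(T_0)$ for all $\tau$. By \eqref{basic},
\[
(K_u+BG_u)'\le-(1-\theta)BG_u+C\|e\|(1+\|z'\|).
\]
On $[T_0,T]$ we have $B\le3B(T_0)$ and $0\le1-\theta\le2$. Therefore
\[
K_u(T)\le\tfrac12\|z'(T_0)\|^2+C(B\Gap_R)(T_0)+C\int_{T-1}^T\|e\|(1+\|z'\|)\to0.
\]
Hence $w\|z'\|^2\to0$, and \eqref{almost} gives $\Delta\to0$.

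(iii) Let $\bar z$ be a weak sequential cluster point of $z$. Weak lower semicontinuity gives $G(\bar z,u)\le0$ for all $u$, that is, $(x^*,\lambda^*)+\bar z\in\Omega$.

To prove uniqueness we subtract two energies, as in \cite{JR,HHXF}. Since $\Omega$ is a product set, $A^T\lambda^*$ is the same for all saddle points, and so is the function $\mathcal L^\sigma(\cdot,\lambda^*)-f(x^*)$. The energy attached to the saddle point $(x^*,\lambda^*)+\bar z$ is thus $K_{\bar z}+BF(z)$, and it has a limit. If $\hat z$ is another cluster point, $K_{\bar z}-K_{\hat z}$ converges. This means that $h+wh'$ converges, where $h=\ip{z}{\bar z-\hat z}$. Since $0<w\le1$, variation of constants shows that $h$ converges. Hence $\ip{\bar z}{\bar z-\hat z}=\ip{\hat z}{\bar z-\hat z}$, and $\bar z=\hat z$.
\end{proof}

\begin{remark}
For $0<r<1$, Theorem \ref{th1} reaches the exponent $r+s$, which is excluded in \cite[Corollary 2.1]{HHF}. It also gives the boundedness left open in \cite{HHF}, and it allows $\sigma=0$. For $r=s=1$, the fact that the feasibility violation decays as fast as the bound on the Lagrangian gap is known from \cite{BN,HN}.
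\end{remark}

\subsection{Case $\liminf\vartheta\ge0$}
To go beyond the order $1/\varphi$ we let the reference point move. Assume (B1) and (B2), and define $D$ and $a$ by
\begin{equation}\label{Ddef}
(wD)'+D=B,\qquad D(0)=\frac{B(0)}{1+w'(0)},\qquad a=\frac{wD}{B}.
\end{equation}
Lemma \ref{lemA2} shows that
\begin{equation}\label{Dprop}
\tfrac12B\le D\le2B,\qquad D'\ge-\eta D,\qquad \tfrac w2\le a\le1-3\kappa,\qquad1-a-\tfrac{a'}2\ge\kappa .
\end{equation}
Let $0\le T_0<T$, and let $W$ be a positive $C^1$ function on $[T_0,T]$ with
\begin{equation}\label{Wcond}
0\le W'\le\tfrac\kappa4W,\qquad W(T)\ge D(T)^2 .
\end{equation}
Put $M=W/D$, and note that $M'/M\le\kappa/4+\eta<1$. Given $u_T$, solve backward in time
\begin{equation}\label{udef}
u'=\Big(1-\frac{M'}M\Big)(u-z),\qquad u(T)=u_T .
\end{equation}
Then $u(\tau)$ lies in the closed convex hull of $u_T$ and $z([\tau,T])$. With $q=M(u-z)$ we have
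\begin{equation}\label{qdef}
q'=q-Mz'=M(u-z-z').
\end{equation}
The new energy function is
\[
\mathcal E^W=M\,G(z,u)+\frac{a\|q'\|^2-\|q\|^2}{2W}.
\]
It need not be nonnegative. We show in \ref{appE} that
\begin{equation}\label{moving}
(\mathcal E^W)'+\frac{\kappa\|q'\|^2}{2W}\le\frac{W'}{D^2}\|z'\|^2+\frac{W}{\kappa B^2}\|e\|^2 .
\end{equation}

\begin{proposition}\label{prop}
Assume (B1), (B2), \eqref{Wcond}, and (P$_1$) or (P$_2$). Set
\[
U=\sqrt W\Gap_R+\frac{W}{D^2}w\|z'\|^2,\qquad
X=\frac{W\Delta}{D^2}(T_0)+\int_{T_0}^T\frac{W'\|z'\|^2+W\|e\|^2}{D^2}.
\]
Then $U(T)\le C(\sqrt X+X)$. For the choice $u_T=z(T)$ we also have $\int_{T_0}^T\|q'\|^2/W\le CX$. The constant $C$ does not depend on $W$.
\end{proposition}

\begin{proof}
Let $\|u_T\|\le R$, so that $\|u\|\le R$ on $[T_0,T]$. Since $q'=q-Mz'$ and $0<a<1$,
\[
\frac a2M^2\|z'\|^2-2\|q\|^2\le a\|q'\|^2-\|q\|^2\le\frac a{1-a}M^2\|z'\|^2 .
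\]
The upper bound, $M^2/W=W/D^2$ and \eqref{Dprop} give $\mathcal E^W(T_0)\le C(W\Delta/D^2)(T_0)$. Integrating \eqref{moving} and using the lower bound at $T$, we find
\begin{equation}\label{terminal}
\Big[\frac WD\,G(z,u_T)+\frac W{D^2}\Big(\frac w8\|z'\|^2-\|u_T-z\|^2\Big)\Big]_{\tau=T}+\frac\kappa2\int_{T_0}^T\frac{\|q'\|^2}W\le CX .
\end{equation}
The choice $u_T=z(T)$ bounds the integral and the velocity term of $U(T)$ by $CX$.

Next let $\|\bar u\|\le R$ and $0<c\le1$. With all functions evaluated at $T$, take
\[
u_T=z+\frac{cD}{\sqrt W}(\bar u-z).
\]
By \eqref{Wcond} this is a convex combination of $z$ and $\bar u$. Concavity and $G(z,z)=0$ give $G(z,u_T)\ge cDW^{-1/2}G(z,\bar u)$. Hence \eqref{terminal} implies
\[
\sqrt W\,G(z,\bar u)\le CX/c+4R^2c .
\]
Take the supremum over $\bar u$ and choose $c=\min\{1,\sqrt X\}$, or let $c\downarrow0$ if $X=0$.
\end{proof}

We now choose the weight. For $p\in\{1,2\}$ and $\tau\ge T_1\ge0$, let
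\begin{equation}\label{weights}
S(\tau)=D(T_1)^p+\int_{T_1}^\tau D^p,\qquad m=\frac S{D^p},\qquad W=S^{2/p},\qquad L=\frac8\kappa .
\end{equation}
By \eqref{Np} and \eqref{Dprop}, with $C$ independent of $T_1$,
\begin{equation}\label{WN}
W\le CN_p^2,\qquad\text{and}\qquad\limsup_{\tau\to+\infty}\frac{N_p^2}{W}\le C\quad\text{if }N_p\to+\infty.
\end{equation}
Note that $W/D^2=m^{2/p}$, $W'/W=2/(pm)$ and $m(T_1)=1<L$. Each $T>T_1$ falls into one of two cases.
\begin{itemize}
\item[(a)] $m(T)\le L$. Then $U(T)\le C\Delta(T)$ by the definition of $U$.
\item[(b)] $m(T)>L$. Let $T_0$ be the last time in $[T_1,T]$ with $m(T_0)=L$. Then $m\ge L$ on $[T_0,T]$. So \eqref{Wcond} holds there, and the first term of $X$ equals $L^{2/p}\Delta(T_0)$.
\end{itemize}

\begin{theorem}\label{th2}
Assume (B1), (B2) and (P$_2$). Then the following hold for every $R\ge1$.
\begin{itemize}
\item[(i)] $\displaystyle\Gap_R(t)=\mathcal O\Big(\frac1{N_2(t)}\Big)$ and $\displaystyle\|\dot x(t)\|+\|\dot\lambda(t)\|=\mathcal O\Big(\frac{t^{(r+s)/2}\beta(t)}{N_2(t)}\Big)$.
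\item[(ii)] If $N_2(t)\to+\infty$, then $(x(t),\lambda(t))$ converges weakly to a point of $\Omega$.
\item[(iii)] If $N_2(t)\to+\infty$ and (B1$^+$) holds, then (i) holds with $o$ in place of $\mathcal O$.
\end{itemize}
\end{theorem}

\begin{proof}
Take $p=2$ in \eqref{weights}, so that $W'=D^2$. The quantity
\[
\omega(T_1)=\sup_{\tau\ge T_1}\Delta+\int_{T_1}^{+\infty}\Big(\|z'\|^2+\frac{N_2^2}{B^2}\|e\|^2\Big)
\]
is finite by Theorem \ref{th1}, \eqref{integr} and (P$_2$). In case (b) we have $X\le C\omega(T_1)$. So Proposition \ref{prop} and case (a) together give
\[
U(T)\le C\big(\sqrt{\omega(T_1)}+\omega(T_1)\big)\qquad\text{for all }T>T_1.
\]
For $T_1=0$ we have $W\asymp N_2^2$. Since $D\asymp t^{r+s}\beta$ and $w\|z'\|^2\asymp t^{r+s}\|\dot z\|^2$, this proves (i). Then (ii) follows from Theorem \ref{th1}(iii).

If $N_2\to+\infty$, \eqref{WN} gives, for every $T_1$,
\[
\limsup_{\tau\to+\infty}\Big(N_2\Gap_R+\frac{N_2^2}{D^2}w\|z'\|^2\Big)\le C\big(\sqrt{\omega(T_1)}+\omega(T_1)\big).
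\]
Under (B1$^+$), Theorem \ref{th1}(ii) shows that $\omega(T_1)\to0$ as $T_1\to+\infty$. This proves (iii).
\end{proof}

\begin{remark}\label{repert}
If $\beta$ is nondecreasing, then $N_2^2\le t^{1+2r+s}\beta^2$, and (P$_2$) follows from
\begin{equation}\label{simpleP}
\int_{t_0}^{+\infty}\big(t^r\|\epsilon(t)\|+t^{1+2r}\|\epsilon(t)\|^2\big)dt<+\infty .
\end{equation}
If $\|\epsilon\|$ is nonincreasing, \eqref{simpleP} reduces to $\int t^r\|\epsilon\|dt<+\infty$, because this forces $t^{1+r}\|\epsilon\|$ to be bounded. For such perturbations the faster rate needs no more than (P$_0$), and less when $r<s$.

The condition $\int t^r\|\epsilon\|dt<+\infty$ cannot be dropped. Take $\mathcal H_1=\mathbb R$, $f=0$, $A=0$, $b=0$ and $\epsilon\ge0$ with $\int t^r\epsilon\,dt=+\infty$. Then \eqref{normal} gives $z_1+wz_1'\to+\infty$, so $x$ is unbounded.
\end{remark}

\subsection{Case of a constraint operator with closed range}
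The next theorem applies, for instance, to problems with finitely many constraints and a Lipschitz gradient. Its rate for the gap does not depend on $s$.

\begin{theorem}\label{th3}
Suppose that $A$ has closed range and that $\nabla f$ is Lipschitz on bounded sets. Assume (B1$^+$), (B2), (P$_1$) and $\liminf_{t\to+\infty}\varphi(t)>0$. Then for every $R\ge1$,
\[
\Gap_R(t)=o\Big(\frac1{N_1(t)}\Big),\qquad\|\dot x(t)\|+\|\dot\lambda(t)\|=o\Big(\frac{t^{(r+s)/2}\beta(t)}{N_1(t)}\Big).
\]
\end{theorem}

\begin{proof}
Here $\inf B>0$, $N_1\to+\infty$, and $BF(z)\in L^1$ by \eqref{integr}.

{\bf Step 1: the multiplier is square integrable.} Let $\Pi$ be the orthogonal projection onto $\ker A^T$. Since $\Pi A=0$, the second component of \eqref{normal} shows that $\Pi(z_2+wz_2')$ is constant. Adding this constant to $\lambda^*$ gives another saddle point. This change does not affect the assertion, because $R$ is arbitrary. So we may assume that $\Pi(z_2+wz_2')=0$, and then $\|\Pi z_2\|\le C\exp(-\tau)$.

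Let $\Lambda>0$ bound both $\|\nabla F\|$ and the Lipschitz constant of $\nabla F$ on the ball of radius $R+1$. Along the trajectory,
\[
0\le F\big(z-\nabla F(z)/\Lambda\big)\le F(z)-\|\nabla F(z)\|^2/(2\Lambda),
\]
so $\nabla F(z)\in L^2$. By the first component of \eqref{normal}, $\ell=A^Tz_2+wz_1'/B$ satisfies
\[
\ell'+\ell=-\nabla_{z_1}F(z)+\frac{e_1-z_1'+(1-\theta)wz_1'}{B}\in L^2 .
\]
Hence $\ell\in L^2$ and $A^Tz_2\in L^2$. As the range is closed, $\|z_2-\Pi z_2\|\le C\|A^Tz_2\|$. Thus $z_2\in L^2$. Since also $z_2'\in L^2$, we have $\|z_2\|\to0$. Together with Theorem \ref{th1}(ii), this shows that
\[
\omega=\sup_{\tau\ge T_1}(\Delta+\|z_2\|)+\int_{T_1}^{+\infty}\Big(\|z'\|^2+\|z_2\|^2+BF(z)+\frac{N_1^2}{B^2}\|e\|^2\Big)
\]
tends to $0$ as $T_1\to+\infty$.

Take $T_1$ with $\omega\le1$, and $p=1$ in \eqref{weights}. Let $T$ be as in case (b). In Steps 2--4 all integrals are over $[T_0,T]$, where $m\ge L\ge32$. Since $W'/D^2=2m$,
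\begin{equation}\label{XI}
X\le C\omega+2\int m\|z'\|^2 .
\end{equation}
We shall prove that $X\le C\omega$.

{\bf Step 2: the dual velocity.} Take $u_T=z(T)$, and put $P=q/S=m(u-z)$ and $Y=q'/S$. By \eqref{qdef},
\[
mz'=P-Y,\qquad P'=Y-\frac Pm=\Big(1-\frac1m\Big)Y-z'.
\]
Also $P(T)=0$, $\|P(T_0)\|\le2RL$, and $\int\|Y\|^2\le CX$ by Proposition \ref{prop}. Integration by parts in the second components and the Cauchy--Schwarz inequality give
\begin{equation}\label{I2}
\begin{aligned}
I:=\int m\|z_2'\|^2&=-\ip{z_2}{P_2}(T_0)-\int\ip{z_2}{P_2'}-\int\ip{z_2'}{Y_2}\\
&\le C\big(\omega+\sqrt{\omega X}\big).
\end{aligned}
\end{equation}

{\bf Step 3: the constraint.} Let $n=S/B$, so that $m/2\le n\le2m$ and $n'/n=1/m-\theta$. Put $y=BAz_1$ and $h=y-wz_2'$. The second component of \eqref{normal} becomes
\[
h'=-(1-\theta)h+\big(1-(1-\theta)w\big)z_2' .
\]
Since $|1-(1-\theta)w|\le1$,
\[
(n\|h\|^2)'\le n\Big(\big(\tfrac1m-2+\theta\big)\|h\|^2+2\|h\|\|z_2'\|\Big)\le-\tfrac14n\|h\|^2+2n\|z_2'\|^2 .
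\]
By \eqref{controls}, $\|h(T_0)\|^2\le2\Delta(T_0)^2+2\Delta(T_0)\le4\omega$. Integrating, we obtain
\begin{equation}\label{yest}
\int m\|y\|^2\le C(\omega+I).
\end{equation}

{\bf Step 4: the full velocity.} Let
\[
H=\tfrac12nw\|z'\|^2+S\big(F(z)+\ip{z_2}{Az_1}\big).
\]
Take the inner product of \eqref{normal} with $nz'$, and use $\ip{Jz}{z'}=\ip{z_2}{Az_1}'-2\ip{Az_1}{z_2'}$. This gives
\begin{multline*}
H'+n\Big(1+\frac{w'}2-\frac w2\Big(\frac1m-\theta\Big)\Big)\|z'\|^2\\
=DF(z)+\frac DB\ip{z_2}{y}+2n\ip{y}{z_2'}+n\ip e{z'} .
\end{multline*}
The coefficient of $\|z'\|^2$ is at least $n/2$. By \eqref{yest}, the bound $n\le CN_1/B$ and the definition of $\omega$, the integral of the right side is at most $C(\omega+I)$. At the endpoints, \eqref{controls} and Proposition \ref{prop} give
\[
H(T_0)\le C\omega,\qquad H(T)\ge-\|z_2(T)\|\,S(T)\Gap_R(T)\ge-C\omega(\sqrt X+X).
\]
Combining these estimates with \eqref{XI} and \eqref{I2}, we arrive at
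\[
X\le C\big(\omega+\sqrt{\omega X}+\omega X\big).
\]
Here $X$ is finite and $C$ does not depend on $T_1$ or $T$. So $X\le C\omega$ once $T_1$ is large.

In both cases (a) and (b) we now have $U(T)\le C\sqrt\omega$. Let $T\to+\infty$, use \eqref{WN}, and then let $T_1\to+\infty$.
\end{proof}

\subsection{Optimality of the rates}

\begin{theorem}\label{th4}
Fix coefficients satisfying (B1) and (B2), and let $\epsilon\equiv0$. Let $\varpi$ be any positive function with $\varpi(t)\to0$ as $t\to+\infty$.
\begin{itemize}
\item[(i)] Suppose $N_2(t)\to+\infty$, and either $\sigma=0$ or $\liminf\varphi(t)>0$. There are a problem \eqref{prob} with Lipschitz gradient, $b=0$ and saddle point $(x^*,\lambda^*)=(0,0)$, a solution of \eqref{dyn}, and times $\bar t_j\to+\infty$ such that
\[
\min\big\{f(x(\bar t_j))-f(x^*),\ \|Ax(\bar t_j)-b\|\big\}\ge\frac{\varpi(\bar t_j)}{N_2(\bar t_j)} .
\]
As $\lambda^*=0$, the Lagrangian gap has the same lower bound.
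\item[(ii)] Suppose $N_1(t)\to+\infty$. There are a problem with Lipschitz gradient and $A=0$, a solution, and times $\bar t_j\to+\infty$ such that $f(x(\bar t_j))-f(x^*)\ge\varpi(\bar t_j)/N_1(\bar t_j)$.
\item[(iii)] Suppose that $N_2$ is bounded and $\sigma=0$. There are a problem with $\mathcal H_1=\mathcal H_2=\mathbb R$ and a solution whose distance to $\Omega$ is at least $1/2$ for all large $t$.
\end{itemize}
\end{theorem}

\begin{proof}
In this proof the constants depend only on the coefficients of the dynamic.

{\bf Comparison with a rotation.} Consider a problem with $\|A\|\le\gamma$ and $\|\nabla F(z)\|\le\gamma\|z\|$ for all $z$, where $\gamma B(0)\le1$. Let $z$ solve \eqref{normal} with $\|z(0)\|=1$ and $z'(0)=0$. Then $\mathcal E(0)\le1$, and \eqref{E0} gives $\|z\|\le C$. By \eqref{Ddef}, $\zeta=z'/D$ satisfies
\[
a\zeta'+\zeta+DJ\zeta=-\nabla F(z)-Jz,\qquad\zeta(0)=0 .
\]
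Hence $\frac a2(\|\zeta\|^2)'\le-\|\zeta\|^2+C\gamma\|\zeta\|$, which implies $\|z'\|\le C\gamma B$.

Let $z^0=(x^0,\lambda^0)$ solve $(z^0)'+BJz^0=0$ with $z^0(0)=z(0)$. Then $\|z^0\|\equiv1$. We have
\[
(z+wz')'+BJ(z+wz')=-B(1-w)Jz'-B\nabla F(z).
\]
Since $J$ is skew-adjoint, it follows that
\begin{equation}\label{compare}
\|z(\tau)-z^0(\tau)\|\le C\gamma B(\tau)+C\gamma\|A\|\int_0^\tau B^2+\int_0^\tau B\|\nabla F(z)\| .
\end{equation}

(i) We first treat a single large time $T$. Let $c\in(0,\frac12]$ be a small constant and $\gamma=c/N_2(T)$. Take $\mathcal H_1=\mathcal H_2=L^2(0,1)$, $b=0$, and
\[
(Ax)(\xi)=\gamma\xi\,x(\xi),\qquad f(x)=\frac{c\gamma}2\Big(\ip{\mathbf 1}{x}-\frac12\Big)_+^2 ,
\]
where $\mathbf 1$ is the constant function. Then $(0,0)\in\Omega$ and $\|\nabla F(z)\|\le(c+\sigma\gamma)\gamma\|z\|$. So \eqref{compare} applies when $T$ is large. Choose $z(0)$ so that
\[
z^0(\tau)(\xi)=\big(\cos(\xi\Theta(\tau)),-\sin(\xi\Theta(\tau))\big),\qquad\Theta(\tau)=\gamma\int_\tau^TB .
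\]
Then $x^0(T)=\mathbf 1$, while $\ip{\mathbf 1}{x^0}=\sin\Theta/\Theta\le\frac14$ whenever $\Theta\ge4$.

Suppose that $\|z-z^0\|\le\frac14$ on $[0,\tau]$, where $\tau\le T$. On this interval $\nabla f(x)=0$ wherever $\Theta\ge4$. The integral of $B$ over the rest of the interval is at most $4/\gamma$. Therefore
\[
\int_0^\tau B\|\nabla F(z)\|\le Cc+C\sigma\gamma^2\int_0^TB\le Cc .
\]
In the last step we used that $\int_0^TB\le CN_2(T)^2$ if $\inf B>0$. By \eqref{compare} and \eqref{Np}, $\|z(\tau)-z^0(\tau)\|\le Cc$. Fix $c$ with $Cc\le\frac18$. By continuity, $\|z-z^0\|\le\frac18$ on all of $[0,T]$. In particular,
\[
f(x(T))\ge\frac{c\gamma}2\Big(\frac38\Big)^2,\qquad\|Ax(T)\|\ge\gamma\Big(\frac1{\sqrt3}-\frac18\Big).
\]
Both quantities are at least $c_1/N_2(T)$, with $c_1>0$ independent of $T$.

Now choose large times $\bar t_j\to+\infty$ with $\varpi(\bar t_j)\le c_14^{-j}$. Let $f_j,A_j,z^{(j)}$ be the objects just constructed for the corresponding values of $T$. On the Hilbert direct sum define
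\[
f(x)=\sum_{j\ge1}4^{-j}f_j(2^jx_j),\qquad A=\bigoplus_{j\ge1}A_j,\qquad z=(2^{-j}z^{(j)})_{j\ge1}.
\]
Then $A$ is bounded, $f$ is convex with Lipschitz gradient, and $f\ge0=f(0)$. The functions $z^{(j)}$ and their first two derivatives are bounded on compact intervals, uniformly in $j$. So $z$ solves \eqref{normal}. Since $\nabla f$ is Lipschitz, it extends backward to a solution of \eqref{dyn} on $[t_0,+\infty)$. The $j$-th block gives the required bounds at $\bar t_j$.

(ii) Take $\mathcal H_1=\mathcal H_2=\mathbb R$, $A=0$, $b=0$, $f(x)=\gamma x^2/2$ with $\gamma=c/N_1(T)$, and $z(0)=(1,0)$. By \eqref{compare} and \eqref{Np}, $|x(T)-1|\le Cc\le\frac12$ for small $c$. Thus $f(x(T))\ge c/(8N_1(T))$. The same direct sum completes the proof.

(iii) Take $f=0$, $A=\gamma$ and $b=0$, so that $\Omega=\{(0,0)\}$. By \eqref{compare} and \eqref{Np}, $\|z\|\ge1-C\gamma N_2-C\gamma^2N_2^2\ge\frac12$ for small $\gamma>0$.
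\end{proof}

Theorems \ref{th2}(ii) and \ref{th4}(iii) give an exact criterion for convergence.

\begin{corollary}
Assume (B1), (B2), $\sigma=0$ and $\epsilon\equiv0$. Every solution of \eqref{dyn}, for every problem \eqref{prob} with $\Omega\neq\emptyset$, converges weakly to a saddle point if and only if
\[
\int_{t_0}^{+\infty}t^{2r+s}\beta(t)^2dt=+\infty .
\]
\end{corollary}

\subsection{Summary of results}
For $\beta(t)=t^k$ we have $\vartheta(t)=\delta(k+r+s)t^{s-1}$, and Theorems \ref{th2} and \ref{th3} take the following form.

\begin{corollary}
Let $\beta(t)=t^k$ with $k>-r-\frac{1+s}2$. If $s=1$, assume $\delta(k+r+1)<1$. Suppose that \eqref{simpleP} holds. Then $(x(t),\lambda(t))$ converges weakly to a saddle point, $\|\dot x(t)\|+\|\dot\lambda(t)\|=o(t^{-(1+r)/2})$, and
\[
|f(x(t))-f(x^*)|+\|Ax(t)-b\|=o\big(t^{-k-r-(1+s)/2}\big).
\]
Suppose in addition that $A$ has closed range, $\nabla f$ is Lipschitz on bounded sets, $k\ge-r-s$ and $\int_{t_0}^{+\infty}t^{2+2r-s}\|\epsilon(t)\|^2dt<+\infty$. Then the last rate improves to $o(t^{-k-r-1})$.
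\end{corollary}

Table \ref{tab} compares the case $\beta\equiv1$, $\epsilon\equiv0$ with \cite[Table 4]{HHF}. The last two columns apply to all three error measures. The exponent improves by a positive amount whenever $s<1$. For $s=1$ the gain is a little-$o$ rate at the limiting exponent $1+r$. More generally, if $\liminf\vartheta>0$ and (B1) holds, then $N_1\asymp N_2\asymp\varphi$, and Theorem \ref{th4} shows that the order $1/\varphi$ cannot be improved.

\begin{table}[!h]
\centering\small
\caption{Rates for $\beta\equiv1$. Here $\rho<r+s$ is arbitrary, and our results require $\delta(1+r)<1$ when $s=1$.}\label{tab}
\renewcommand\arraystretch{1.4}
\setlength{\tabcolsep}{1.2mm}
\begin{tabular}{|c|c|c|c|c|}
\hline
 & \multicolumn{2}{c|}{He, Hu and Fang \cite{HHF}} & Theorem \ref{th2} & Theorem \ref{th3}\\
\cline{2-3}
$r,s$ & objective, constraint & Lagrangian gap & general $A$ & closed range\\
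\hline
$r=s=0$ & $\mathcal O(t^{-1/2})$, ergodic & $\mathcal O(t^{-1})$, ergodic & $o(t^{-1/2})$ & $o(t^{-1})$\\
\hline
$0=r<s<1$ & $\mathcal O(t^{-s/2})$ & $\mathcal O(t^{-s})$ & $o(t^{-(1+s)/2})$ & $o(t^{-1})$\\
\hline
$0<r\le s<1$ & $\mathcal O(t^{-\rho/2})$ & $\mathcal O(t^{-\rho})$ & $o(t^{-r-(1+s)/2})$ & $o(t^{-1-r})$\\
\hline
$r=0,\ s=1$ & $\mathcal O(t^{-1})$ & $\mathcal O(t^{-1})$ & $o(t^{-1})$ & $o(t^{-1})$\\
\hline
$0<r<s=1$ & $\mathcal O(t^{-\rho})$ & $\mathcal O(t^{-\rho})$ & $o(t^{-1-r})$ & $o(t^{-1-r})$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
We have identified the worst-case order of convergence of the dynamic \eqref{dyn} with constant or slowly vanishing damping. Under the stated conditions on $\beta$, it is $1/N_2$ for general convex problems. It is $1/N_1$ when the constraint operator has closed range and the gradient is Lipschitz on bounded sets. Both upper bounds come from one energy function with a moving reference point. We do not know whether (B2) can be removed from Theorem \ref{th2}, or the Lipschitz assumption from Theorem \ref{th3}. A discrete version of \eqref{udef} may give last-iterate rates for inertial primal-dual algorithms.

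\appendix
\section{Some auxiliary results}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\subsection{Differentiating the energy functions}\label{appE}
Write $v=z+z'$. Convexity of $F$ and the identity $\ip{Jv}{v-u}=\ip{Ju}{v}$ give, for every $u$,
\begin{equation}\label{convex}
G(z,u)+\ip{\nabla F(z)+Ju}{z'}\le\ip{\nabla F(z)+Jv}{v-u}.
\end{equation}

{\bf Proof of \eqref{basic}.} For fixed $u$, the left side of \eqref{convex} is $G_u+G_u'$. Direct differentiation gives
\[
\ip{(wz')'+z'}{v-u}=K_u'+\Big(1-w+\frac{w'}2\Big)\|z'\|^2,
\]
and $1-w+w'/2\ge2\kappa$ by \eqref{coef}. Taking the inner product of \eqref{normal} with $v-u$ proves \eqref{basic}.

{\bf Proof of \eqref{moving}.} Let $u$ solve \eqref{udef}. Since $G(z,\cdot)$ is concave and vanishes at $z$, we have $\ip{\nabla_uG(z,u)}{u-z}\le G(z,u)$. Also $Mu'=(M-M')(u-z)$ with $M-M'\ge0$. Therefore
\begin{align*}
\big(MG(z,u)\big)'&\le M'G(z,u)+M\ip{\nabla F(z)+Ju}{z'}+(M-M')G(z,u)\\
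&\le M\ip{\nabla F(z)+Jv}{v-u}\\
&=\frac1B\ip{(wz')'+z'-e}{q'},
\end{align*}
by \eqref{convex}, \eqref{normal} and \eqref{qdef}.

Put $\iota=W'/W$ and $g=Mz'=q-q'$. Then $z'=Dg/W$, and \eqref{Ddef} gives
\[
(wz')'+z'=\frac BW\big((1-a\iota)g+ag'\big).
\]
Thus
\[
\frac WB\ip{(wz')'+z'}{q'}=(1-a\iota)\ip{q-q'}{q'}+a\ip{q'-q''}{q'} .
\]
On the other hand,
\[
W\Big(\frac{a\|q'\|^2-\|q\|^2}{2W}\Big)'=a\ip{q'}{q''}+\frac{a'}2\|q'\|^2-\ip q{q'}+\frac\iota2\big(\|q\|^2-a\|q'\|^2\big).
\]
The sum of the right sides of the last two identities is
\[
-\Big(1-a-\frac{a'}2\Big)\|q'\|^2+\frac\iota2\big((1-a)\|q\|^2+a\|g\|^2\big).
\]
By \eqref{Dprop}, $\|q\|^2\le2\|g\|^2+2\|q'\|^2$ and $0\le\iota\le\kappa/4$, this is at most $-\frac{3\kappa}4\|q'\|^2+\iota\|g\|^2$. Finally,
\[
\frac{\iota\|g\|^2}W=\frac{W'}{D^2}\|z'\|^2,\qquad\frac{\|e\|\|q'\|}B\le\frac{\kappa\|q'\|^2}{4W}+\frac{W\|e\|^2}{\kappa B^2},
\]
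and \eqref{moving} follows.

\subsection{Technical lemmas}
\begin{lemma}\label{lemA1}
Under \eqref{range}, as $t\to+\infty$ we have $\Gamma\asymp t^r$, $B\asymp\varphi$, $w\to w_\infty<1$, $w'\to0$, $w''\to0$ and $\vartheta-\theta\to0$. Moreover $w'\le0$ and $\theta\le\vartheta$ for $t\ge1$.
\end{lemma}
\begin{proof}
A change of variables gives $\Gamma(t)=t^r\psi(t^{r-1})$, where
\[
\psi(y)=\int_0^{+\infty}\exp\Big(-\alpha\int_0^\xi(1+\nu y)^{-r}d\nu\Big)d\xi .
\]
The function $\psi$ is nondecreasing and $\psi(0)=1/\alpha$. For $y\in[0,1]$, the integrand and its first two derivatives in $y$ are bounded by a polynomial in $\xi$ times $\exp(-\alpha\int_0^\xi(1+\nu)^{-r}d\nu)$. This bound is integrable because $r<1$, so $\psi\in C^2([0,1])$.

Hence $w=\delta^{-1}t^{r-s}\psi(t^{r-1})$ is nonincreasing. Its limit is $0$ if $r<s$ and $1/(\alpha\delta)$ if $r=s$. Also $w'=\mathcal O(t^{r-1})$ and $w''=\mathcal O(t^{r+s-2})$. Finally $B=\delta\psi(t^{r-1})\varphi$, so $0\le\vartheta-\theta=\mathcal O(t^{r+s-2})$.
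\end{proof}

\begin{lemma}\label{lemA2}
If \eqref{coef} holds and $\theta\ge-\eta^2$, then the functions defined in \eqref{Ddef} satisfy \eqref{Dprop}.
\end{lemma}
\begin{proof}
Recall that $\eta=\kappa/2\le1/8$. The ratio $\varrho=D/B$ solves
\[
w\varrho'=1-(1+w'+w\theta)\varrho,\qquad\text{where}\quad1-2\eta^2\le1+w'+w\theta\le2 .
\]
The interval $[\frac12,(1-2\eta^2)^{-1}]$ is forward invariant and contains $\varrho(0)$. This gives $B/2\le D\le2B$ and
\[
w/2\le a=w\varrho\le w+4\eta^2\le1-3\kappa.
\]
Since $a'=1-\varrho-a\theta$,
\[
1-a-\frac{a'}2=\frac12\big((1-a)+(\varrho-a)+a\theta\big)\ge\frac12(3\kappa-\eta^2)\ge\kappa .
\]
Let $V=D'+\eta D$. The initial condition gives $D'(0)=0$, so $V(0)>0$. Differentiating \eqref{Ddef}, we get
\[
(wV)'+(1+w')V=(\theta+\eta)B+(\eta w'-w'')D\ge(\eta-3\eta^2-2\eta^3)B\ge0 .
\]
Hence $V\ge0$, that is, $D'\ge-\eta D$.
\end{proof}

\end{document}
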